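# Calibrating mass imputation to big data without record linkage or an error model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability sample and a big data source from the same finite population usually have many units in common. Yang and Kim (2018) showed that calibration turns this overlap into an efficiency gain for mass imputation, provided that we know which survey units belong to the big data. We ask how much of the gain survives when membership is unobserved and recording errors of unknown distribution prevent linkage. We construct calibration variables from counts of neighboring big data records. Their population means are negligible whatever the error distribution. Calibrating on them strictly improves on mass imputation, and the variance decreases to the local asymptotic minimax bound as variables are added. For a known error distribution, the bound is explicit and involves a harmonic mean of Poisson shot noise. If the error distribution may vary freely with the covariates, no gain is possible.

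*Keywords:* Calibration weighting; Data integration; Measurement error; Nearest neighbor imputation; Poisson process; Semiparametric efficiency.

## 1 Introduction

Mass imputation fills in a study variable for every unit of a probability sample, using a large nonprobability sample as the donor pool. Rivers (2007) proposed nearest neighbor matching for this purpose. Yang and Kim (2018) developed its theory; see also Yang, Kim and Hwang (2021) and Liu, Li and Wu (2026). Yang and Kim also observed that the survey units belonging to the big data form a sample from a fully observed subpopulation, so that calibration reduces the variance. Their calibration requires the membership indicator of every survey unit. This indicator is often unavailable, because the files share no identifier and record the covariates slightly differently.

Earlier work addresses parts of this difficulty. Morikawa and Kim (2026) derive efficiency bounds when membership is observed. Kim and Tam (2021) predict membership from the distributions of the matching variables among members and nonmembers. Zhang (2021) studies regression estimation given a set of imperfect links. In capture–recapture estimation, Račinskij, Smith and van der Heijden (2019) and Dasylva, Goussanou and Nambeu (2024) use agreement patterns and numbers of links to learn about an overlap without resolving individual matches. We borrow from that literature the idea that counts of nearby records are informative. To our knowledge, these works do not determine the best precision attainable in mass imputation without linkage, or give a method that attains it.

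In this paper, we do both. In §3, we construct calibration variables that are valid for an arbitrary unknown error density. They require no linkage decisions, no training links and no estimate of that density. In §4, we derive minimax lower bounds under three levels of knowledge about the errors and show that each is sharp. In particular, the variance of $k$ nearest neighbor imputation can be strictly improved even though membership is never observed. In §5, we evaluate the gain in examples. Proofs are given in the Supplementary Material.

## 2 Basic Setup

### 2.1 Notation: two overlapping data sources

Let $U=\{1,\ldots,N\}$ be a finite population of known size. Unit $i$ has covariates $X_i\in[0,1]^p$, a bounded study variable $Y_i$, a membership indicator $\delta_i$ and a recording error $\varepsilon_i\in\mathbb R^p$. These vectors are independent and identically distributed. The target is $\mu=N^{-1}\sum_{i\in U}Y_i$. Any bounded transformation of the study variable may take the place of $Y$.

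Sample B is the set $B=\{j:\delta_j=1\}$, of size $N_B$. It supplies an unordered list of records $(X_j,Y_j)$. Sample A is a probability sample of size $n$ with design weights $d_i=\pi_i^{-1}$. It records
$$
Z_i=X_i+\sigma\varepsilon_i,\qquad \sigma=N^{-1/p}.
$$
Table 1 shows the data structure.

**Table 1.** Observed (√) and unobserved (?) data.

| | Weight | Covariate | Study variable | Membership in the other sample |
|---|---|---|---|---|
| Sample A | √ | $Z$ | ? | ? |
| Sample B | ? | $X$ | √ | ? |

The scale $\sigma$ is that of the spacing between records, and any constant factor is absorbed into the distribution of $\varepsilon$. This is the scale at which matching by distance ceases to be reliable (Kunisky and Niles-Weed, 2022).

Let $f$ be the density of $X$, and write
$$
\pi_B(x)=P(\delta=1\mid X=x),\quad f_1=f\pi_B,\quad f_0=f(1-\pi_B),\quad m(x)=E(Y\mid X=x).
$$

### 2.2 Assumptions

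**Assumption 1 (Ignorability and recording errors).** $Y$ and $\delta$ are independent given $X$. The error $\varepsilon$ is independent of $(X,Y,\delta)$, has a bounded density $\varphi$, and satisfies $E\|\varepsilon\|<\infty$.

The errors need not be centered, symmetric or bounded.

**Assumption 2 (Common support and smoothness).** On $[0,1]^p$, $f_0$ and $f_1$ are bounded and bounded away from zero. The functions $f_1$ and $m$ are Hölder continuous of order $\alpha\in(0,1]$, and $m$ is not constant.

**Assumption 3 (Design).** We have $n\to\infty$ and $n/N\to0$. Given the population, for all numbers $y_1,\ldots,y_N$, the design variance satisfies
$$
\operatorname{var}_p\Big(N^{-1}\sum_{i\in A}d_iy_i\Big)\le \frac{C}{nN}\sum_{i\in U}y_i^2 .
$$

Assumption 3 covers simple random sampling and stratified simple random sampling with $\pi_i\ge cn/N$. Throughout, $c$ and $C$ denote positive constants that may change between occurrences.

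## 3 Methodology

### 3.1 Calibration on neighbor counts

Call $\chi$ a *contrast* if $\chi=1_E/|E|-1_{E'}/|E'|$ for two disjoint half-open dyadic cubes $E,E'\subset\mathbb R^p$ of any sizes. Define
$$
C_\chi(z)=\sum_{j\in B}\chi\{(z-X_j)/\sigma\}.
$$
Thus $C_\chi(z)$ compares the density of big data records in two small cubes near $z$. Let $a(z)$ denote a monomial, evaluated at the point of $[0,1]^p$ closest to $z$, and put $\bar a_B=N_B^{-1}\sum_{j\in B}a(X_j)$. We use three types of calibration variable.

- **Type I:** $\{a(z)-\bar a_B\}C_\chi(z)$, with control mean $0$.
- **Type II:** $a(z)\prod_{l=1}^rC_{\chi_l}(z)$, where $r\ge2$ and the contrasts have pairwise disjoint supports, with control mean $0$.
- **Type III**, available only if $\varphi$ is known: $C_\chi(z)$, with control mean $(N_B/N)\int\chi\varphi$.

The idea is as follows. Near a survey unit, Sample B looks like a homogeneous Poisson scatter, with one extra record if the unit is a member. A contrast therefore has mean zero for nonmembers. For members its mean is $\int\chi\varphi$, which is unknown but does not depend on $X$. A weight centered over Sample B removes it. In a product of disjoint contrasts, the extra record can disturb only one factor, and the others still have mean zero.

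The estimator is computed in three steps.

**Step 1.** For each $i\in A$, let $\hat m_i$ be the average of $Y_j$ over the $k$ records in Sample B nearest to $Z_i$.

**Step 2.** Form a vector $h_i$ consisting of $1$ and finitely many calibration variables evaluated at $Z_i$. Let $H$ be the vector of control means, with first entry $1$. Following Deville and Särndal (1992), minimize $\sum_{i\in A}d_i(\omega_i/d_i-1)^2$ subject to $N^{-1}\sum_{i\in A}\omega_ih_i=H$.

**Step 3.** Compute $\hat\mu_{\rm RC}=N^{-1}\sum_{i\in A}\omega_i\hat m_i$.

The weights do not involve $Y$, so one set serves all study variables. For the analysis, we define $\hat m_i$ and $h_i$ in the same way for every $i\in U$.

### 3.2 Asymptotic results

Under $P_x$, let $\Pi$ be a Poisson process on $\mathbb R^p$ with constant intensity $f_1(x)$. Put
$$
S_\psi=\sum_{u\in\Pi}\psi(u),\qquad q=f_0(x)+S_\varphi .
$$
Let $\mathcal H$ be the Hilbert space of functions $v(x,\Pi)$ with inner product
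$$
\langle v,v'\rangle=\int E_x(vv'q)\,dx .
$$
The probability measure $q\,dP_x\,dx$ is the limiting distribution of a survey unit's covariate and the big data records around it.

Each calibration variable has a limit in $\mathcal H$. It is obtained by replacing $a(z)$ by $a(x)$, $\bar a_B$ by $\bar a=\int af_1/\int f_1$, and $C_\chi$ by $S_\chi$. We take the limits of the components of $h$ to be linearly independent, dropping redundant variables if necessary. Redundancy depends only on the chosen cubes and monomials. Let $h^{\rm T}\beta$ be the projection of $m$ on their span, and set
$$
V(h)=\|m-h^{\rm T}\beta\|^2 .
$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $k\to\infty$ and $n(k/N)^{2\alpha/p}\to0$.*

*(i) The control means satisfy $N^{-1}\sum_{i\in U}h_i-H=O_p(N^{-\alpha/p}+N^{-1/2})$.*

*(ii) With $e_i=m(X_i)-h_i^{\rm T}\beta$,*
$$
\hat\mu_{\rm RC}-\mu=N^{-1}\sum_{i\in A}d_ie_i-N^{-1}\sum_{i\in U}e_i+o_p(n^{-1/2}).
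$$

*(iii) Under simple random sampling, $n^{1/2}(\hat\mu_{\rm RC}-\mu)\to\mathcal N\{0,V(h)\}$ in distribution. The mean squared residual from regressing $\hat m_i$ on $h_i$ in Sample A is consistent for $V(h)$.*

The rate condition makes the first-order biases from matching and recording negligible. Taking $h=1$ gives $V(h)=\operatorname{var}\{m(X)\}$, the variance of $k$ nearest neighbor imputation. Adding variables cannot increase $V(h)$.

## 4 Efficiency bounds

### 4.1 Lower bounds

In this section, Sample A is a simple random sample. We keep $f_1$ and the distribution of $Y$ given $X$ fixed. We perturb the nonmember density and the conditional density of $\varepsilon$ given $X=x$:
$$
f_{0,t}=f_0+n^{-1/2}tb,\qquad \varphi_t(u\mid x)=\varphi(u)+n^{-1/2}t\,w(x)\psi(u). \tag{1}
$$
Here $b$ is bounded, $\int b=0$, $|\psi|\le C\varphi$, $\int\psi=0$, and $w$ is continuous. The error remains independent of $(Y,\delta)$ given $X$. We distinguish three models.

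- **Model 0:** the error density is known, so $w=0$.
- **Model 1:** it is unknown but common to all units, so $w=1$.
- **Model 2:** it is unknown and may depend on $X$, so $w$ is arbitrary.

For Models 1 and 2, we assume that $\varphi>0$ almost everywhere. Define
$$
s=\frac{b(x)+w(x)S_\psi}{q},\qquad V_\nu=\sup\frac{(\int mb)^2}{\|s\|^2}\quad(\nu=0,1,2), \tag{2}
$$
where the supremum is over the directions allowed in Model $\nu$ with $s\ne0$.

**Theorem 2.** *Suppose that Assumptions 1–2 hold, $n\to\infty$ and $n/N\to0$. For each $\nu$ and each $V<V_\nu$, there are a direction in Model $\nu$ and finite constants $L,M$ such that every sequence of estimators satisfies*
$$
\liminf_{N\to\infty}\ \sup_{|t|\le L}E_t\min\{n(\hat\mu-\mu)^2,M\}\ge V .
$$

The theorem covers all estimators, including those that perform probabilistic linkage of the two files jointly.

### 4.2 Attainment

The next result shows that the variables in §3.1 exhaust the information in the overlap.

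**Theorem 3.** *Assume the conditions of Theorem 1. List the variables of Types I and II in any order, dropping redundant ones. Let $h^{(J)}$ consist of $1$ and the first $J$ variables. If $\varphi>0$ almost everywhere, then*
$$
V(h^{(J)})\downarrow V_1\qquad(J\to\infty).
$$
*If Type III is included in the list, then $V(h^{(J)})\downarrow V_0$ for any $\varphi$. The choice $h=1$ attains $V_2$.*

*In each case, the normal limit in Theorem 1 also holds along the alternatives (1) of the corresponding model, for every bounded sequence of values of $t$. Hence none of the bounds in Theorem 2 can be increased.*

Approaching a bound through a growing list of moment conditions follows Chamberlain (1987). The new ingredient is a complete list that is valid for every error density.

### 4.3 Size of the gain

With observed membership, one can treat Sample B as a fully observed stratum, as in Kim and Tam (2021). With $m(X)$ imputed for nonmembers, the variance constant is
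$$
V_{\rm link}=\min_{c\in\mathbb R}\int(m-c)^2f_0 .
$$
Without calibration, it is $\operatorname{var}\{m(X)\}=\min_c\int(m-c)^2f$. The bound for known errors replaces both densities by the harmonic mean $f_*(x)=1/E_x(q^{-1})$.

**Theorem 4.** *Under Assumptions 1–2, the following statements hold.*

*(i) $V_0=\min_c\int(m-c)^2f_*$, where*
$$
\frac1{f_*(x)}=\int_0^\infty\exp\Big[-yf_0(x)-f_1(x)\int\{1-e^{-y\varphi(u)}\}\,du\Big]dy. \tag{3}
$$

*(ii) If $\varphi>0$ almost everywhere, then $V_{\rm link}<V_0\le V_1<V_2=\operatorname{var}\{m(X)\}$, and*
$$
V_2-V_1\ge\frac{\|\varphi\|_2^2}{\|f\|_\infty+\|\varphi\|_\infty}\,\min_c\int(m-c)^2f_1 .
$$

*(iii) If, in addition, $f$ and $\pi_B$ are constant, then $V_1=V_0$.*

Part (ii) shows that a strict gain survives when the error density is completely unknown. It disappears only when we also allow that density to vary with $X$. In the setting of part (iii), not knowing the density costs nothing.

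**Remark 1 (Efficiency and disclosure).** In the limiting distribution, given $X=x$, the posterior probability of nonmembership is $f_0/q$. Its mean is $1-\pi_B$ and its second moment is $f_0^2/(ff_*)$. Let $R^2$ be its squared correlation with $1-\delta$, which equals its variance divided by $\pi_B(1-\pi_B)$. Rearranging gives
$$
\frac{f_*}{f}=\frac{1-\pi_B}{1-\pi_B+\pi_BR^2}.
$$
The variance reduction is thus determined by how well membership can be predicted. Noise that hides membership also removes the gain.

## 5 Illustrations

Let $f=1$ and let $\pi_B$ be constant. Then $V_0=f_*\operatorname{var}\{m(X)\}$.

First take $\varphi$ uniform on a set of volume $\lambda$, so that an error region contains $\lambda$ population units on average. Then $1/f_*=E\{(1-\pi_B+K/\lambda)^{-1}\}$, where $K$ is Poisson with mean $\lambda\pi_B$. Table 2 evaluates this expression.

**Table 2.** Optimal asymptotic variance relative to uncalibrated imputation.

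| $\pi_B$ | Linked | $\lambda=1$ | $\lambda=2$ | $\lambda=4$ |
|---|---|---|---|---|
| 0.5 | 0.50 | 0.69 | 0.79 | 0.88 |
| 0.9 | 0.10 | 0.22 | 0.39 | 0.68 |

Next let the big data approach a census. With linkage, the variance constant is proportional to $1-\pi_B$. Without linkage, its behavior depends on the number of covariates.

**Corollary 1.** *Let $f=1$, $\pi_B=1-\eta$, and let $\varphi$ be the $\mathcal N(0,\tau^2I_p)$ density. As $\eta\to0$,*
$$
\frac{V_1}{V_2}=
\begin{cases}
\eta^{1+o(1)},&p=1,\\
\eta^{\max\{0,\,1-1/\varphi(0)\}+o(1)},&p=2.
\end{cases}
$$
*For $p\ge3$, the ratio converges to a positive constant.*

## 6 Discussion

The overlap between a survey and a big data source can be used without identifying it. Only the calibration variables change; the imputation and weighting steps are standard.

The results have limitations. The lower bounds are for simple random sampling with a negligible sampling fraction. Theorem 3 lets $J$ grow after $N$, and we have not studied a data-driven choice of $J$ or finite-sample performance. The rate condition also requires the direct bias from recording errors to be negligible. Relaxing it, and allowing $n$ to be comparable to $N$, remain open.

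# Supplementary Material

## S1 Proofs

We extend $f_0$, $f_1$ and $b$ by zero outside the unit cube. Note that $Z$ has a density bounded uniformly in $N$.

We use two standard tools. The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of the expected squared changes on replacing each variable by an independent copy. The Mecke formula (Last and Penrose, 2018, Ch. 4) states that
$$
E_x\{v(\Pi)S_\varphi\}=f_1(x)\int\varphi(u)E_x\,v(\Pi\cup\{u\})\,du. \tag{S1}
$$

### S1.1 Two lemmas

Let $\mathcal C_i=\{(Z_i-X_j)/\sigma:j\in B\}$.

**Lemma S1.** *(a) For every bounded window $W$, the distribution of $(X_1,\mathcal C_1\cap W)$ converges in total variation to that of $(x,\Pi\cap W)$ under $q\,dP_x\,dx$.*

*(b) Let $G_i$ be a fixed finite product of factors of the forms $m(X_i)$, $a(Z_i)$ and $C_\chi(Z_i)$, with limit $G\in\mathcal H$. Then $EG_1\to\langle G,1\rangle$ and $\operatorname{var}(N^{-1}\sum_iG_i)=O(N^{-1})$.*

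*Proof.* Condition on unit 1, with $X_1=x$ in the interior of the cube. The other units contribute a binomial process with intensity $(1-N^{-1})f_1(Z_1-\sigma u)$. This converges to $f_1(x)$ uniformly on $W$, so the process converges there in total variation to $\Pi$. Unit 1 adds the point $\varepsilon_1$ if $\delta_1=1$. The limiting expectation of a bounded function $v$ is therefore
$$
\int\Big\{f_0E_xv(\Pi)+f_1\int\varphi(u)E_xv(\Pi\cup\{u\})\,du\Big\}dx=\int E_x(vq)\,dx,
$$
by (S1). This proves (a).

Counts in $W$ have bounded moments of every order, and $a(Z_1)-a(X_1)\to0$. Hence (a) gives $EG_1\to\langle G,1\rangle$.

For the variance, suppose that the contrasts vanish outside a ball of radius $R$ about the origin. Replacing unit $j$ changes $G_i$ only if $i=j$ or $Z_i$ is within $R\sigma$ of the old or new $X_j$. The change in $\sum_iG_i$ is thus bounded by a polynomial in the number of other units whose $X$ or $Z$ lies within $2R\sigma$ of the old or new $X_j$ or $Z_j$. Given those four points, this number is binomial with bounded mean. The Efron–Stein inequality completes the proof. ∎

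**Lemma S2.** *If $k\to\infty$ and $k/N\to0$, then*
$$
N^{-1}\sum_{i\in U}\{\hat m_i-m(X_i)\}^2=o_p(1),\qquad
N^{-1}\sum_{i\in U}\hat m_i-\mu=O_p\{(k/N)^{\alpha/p}+N^{-1/2}\}.
$$

*Proof.* The event $N_B<k$ has exponentially small probability and can be ignored. Since $P(Z\notin[0,1]^p)\le C\sigma E\|\varepsilon\|$ and $Y$ is bounded, units with $Z_i$ outside the cube contribute $O_p(\sigma)$. We consider the remaining units.

For $z$ in the cube, let $r(z)$ be the distance to its $k$th nearest record, capped at $p^{1/2}$. Even after deleting two specified units,
$$
P\{r(z)>y\}\le P\{\operatorname{Bin}(N-2,cy^p)<k\}\qquad(y<p^{1/2}).
$$
Integrating the binomial tail bound gives $Er(z)^p\le Ck/N$.

Each donor of unit $i$ is within $r(Z_i)+\sigma\|\varepsilon_i\|$ of $X_i$. The average of $m$ over these donors therefore differs from $m(X_i)$ by $O\{(k/N)^{\alpha/p}\}$ in mean absolute value.

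Given all covariates, errors and indicators, the variables $\xi_j=Y_j-m(X_j)$ are independent, bounded and centered. Their average over one donor set has variance at most $C/k$. This proves the first claim.

For the second, the population mean of these donor averages has conditional variance at most $CN^{-2}k^{-1}D$, where $D$ counts the pairs $(i,i')$ that share a donor. Sharing implies $\|Z_i-Z_{i'}\|\le2\max\{r(Z_i),r(Z_{i'})\}$. Deleting units $i$ and $i'$ from the pool only increases these radii. Since $Z$ has bounded density, a distinct pair shares a donor with probability at most $Ck/N$. Thus $ED\le CNk$, and the variance is $O(N^{-1})$. Finally, $N^{-1}\sum_i\xi_i=O_p(N^{-1/2})$. ∎

### S1.2 Proof for Theorem 1

Let $G_i=a(Z_i)\prod_{l=1}^rC_{\chi_l}(Z_i)$, where $r\ge1$ and the supports are disjoint. For $j\ne1$,
$$
E[\delta_j\chi_l\{(z-X_j)/\sigma\}]=N^{-1}\tau_l(z),\qquad \tau_l(z)=\int\chi_l(u)f_1(z-\sigma u)\,du .
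$$
The function $\tau_l$ is bounded. Because $\int\chi_l=0$, it is $O(\sigma^\alpha)$ except within $C\sigma$ of the boundary of the cube. Hence $E|\tau_l(Z_1)|=O(\sigma^\alpha)$.

Expand $G_1$ as a sum over indices $j_1,\ldots,j_r$. Disjointness of the supports forces these indices to be distinct. The terms not involving unit 1 have total expectation
$$
\{1+O(N^{-1})\}\,E\Big\{a(Z_1)\prod_l\tau_l(Z_1)\Big\}=O(\sigma^\alpha).
$$
The terms with $j_l=1$ have total expectation
$$
\{1+O(N^{-1})\}\,E\Big\{\delta_1\chi_l(\varepsilon_1)a(Z_1)\prod_{l'\ne l}\tau_{l'}(Z_1)\Big\}.
$$
This is $O(\sigma^\alpha)$ if $r\ge2$. If $r=1$, it is $(\int\chi_1\varphi)(\int af_1)+O(\sigma)$.

By Lemma S1, $N^{-1}\sum_iG_i=EG_1+O_p(N^{-1/2})$. Also $\bar a_B=\bar a+O_p(N^{-1/2})$ and $N_B/N=\int f_1+O_p(N^{-1/2})$. Part (i) follows for all three types. For Type I, the leading terms cancel because $\int(a-\bar a)f_1=0$.

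For (ii), the calibration weights give
$$
\hat\mu_{\rm RC}=N^{-1}\sum_{i\in A}d_i\hat m_i-\Big(N^{-1}\sum_{i\in A}d_ih_i-H\Big)^{\rm T}\hat\beta, \tag{S2}
$$
where $\hat\beta=(\sum_Ad_ih_ih_i^{\rm T})^{-1}\sum_Ad_ih_i\hat m_i$. By Lemma S1, the population second moments of $\{m(X_i),h_i\}$ converge to the corresponding inner products in $\mathcal H$. Their fourth moments are $O_p(1)$. Assumption 3 and Lemma S2 then give $\hat\beta\to\beta$ in probability.

By (i), we may replace $H$ in (S2) by $N^{-1}\sum_Uh_i$ with error $o_p(n^{-1/2})$. The resulting bracket is $O_p(n^{-1/2})$, so we may also replace $\hat\beta$ by $\beta$.

Next apply Assumption 3 to $y_i=\hat m_i-m(X_i)$. Together with Lemma S2, it gives
$$
N^{-1}\sum_Ad_i\hat m_i-\mu=N^{-1}\sum_Ad_im(X_i)-N^{-1}\sum_Um(X_i)+o_p(n^{-1/2}).
$$
This proves (ii).

The population variance of the $e_i$ converges to $V(h)$, and their fourth moment is $O_p(1)$. The Lindeberg condition of Hájek's (1960) central limit theorem for simple random sampling therefore holds in probability. Applying that theorem conditionally on the population gives the normal limit. The same moment convergence shows that the mean squared residual tends to $V(h)$. ∎

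### S1.3 Proof for Theorem 2

The survey observations are dependent given Sample B, because two survey units cannot own the same record. We bound the Fisher information without evaluating their joint likelihood.

**Complete-data score.** By exchangeability, take $A=\{1,\ldots,n\}$. Define
$$
K_t(z\mid x)=\sigma^{-p}\varphi_t\{(z-x)/\sigma\mid x\},\qquad
\rho_t(z)=\int K_t(z\mid x)f_{0,t}(x)\,dx .
$$
The mass $F_0=\int\rho_t=\int f_0$ does not depend on $t$. We suppress $t$ and use a dot for differentiation with respect to $n^{-1/2}t$. For $|t|\le L$ and large $n$, we have $|\dot K|\le CK$ and $|\dot\rho|\le C\rho$.

Let the complete data consist of $(\delta_i,\delta_iX_i,\delta_iY_i)$ for $i\in U$ and $Z_i$ for $i\in A$. Their score is $\sum_{i\in A}s_i$, where
$$
s_i=\delta_i\frac{\dot K(Z_i\mid X_i)}{K(Z_i\mid X_i)}+(1-\delta_i)\frac{\dot\rho(Z_i)}{\rho(Z_i)},\qquad Es_i=0 .
$$
The complete-data likelihood ratio relative to $t=0$ is a polynomial in $t$. So is the observed-data likelihood ratio, which is its conditional expectation. Differentiation is therefore justified, and the observed score is $E(\sum_is_i\mid\text{data})$.

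**Conditioning on more information.** For $i\in A$, let $U_i=\{i\}\cup(U\setminus A)$, and let $R_i$ count the nonmembers in $U_i$. Let $\mathcal G_i$ be generated by $Z_i$, the unordered member records of $U_i$, and the complete data of the other survey units. The observed data are $\mathcal G_i$-measurable.

By exchangeability within $U_i$, given $\mathcal G_i$, unit $i$ owns record $j$ with probability proportional to $K(Z_i\mid X_j)$. It is a nonmember with probability proportional to $R_i\rho(Z_i)/F_0$. Hence
$$
\eta_i:=E(s_i\mid\mathcal G_i)=
\frac{R_i\dot\rho(Z_i)/F_0+\sum_{j\in U_i\cap B}\dot K(Z_i\mid X_j)}
{R_i\rho(Z_i)/F_0+\sum_{j\in U_i\cap B}K(Z_i\mid X_j)},\qquad|\eta_i|\le C. \tag{S3}
$$
The observed score equals $E(\sum_i\eta_i\mid\text{data})$.

Given the units outside $A$, the $\eta_i$ are independent and identically distributed. Let $\zeta$ be their conditional mean. By Jensen's inequality, the Fisher information for $t$ satisfies
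$$
I_N(t)\le n^{-1}E\Big(\sum_{i\in A}\eta_i\Big)^2\le E\eta_1^2+nE\zeta^2. \tag{S4}
$$

**The second term in (S4).** We have $E\zeta=0$. Replace a unit $j\notin A$ by an independent copy with covariate $X_j'$. Let $R$ count the nonmembers among the other units outside $A$. By (S3), $\eta_1$ changes by at most
$$
C\,\frac{\rho(Z_1)+K(Z_1\mid X_j)+K(Z_1\mid X_j')}{R\,\rho(Z_1)} .
$$
Since $f_1\le Cf_{0,t}$, the density of $Z_1$ is at most $C\rho$. Integrating, and using $|\eta_1|\le C$ when $R=0$, shows that $\zeta$ changes by at most $C/(1+R)$.

The variable $R$ is $\operatorname{Bin}(N-n-1,F_0)$, so $E(1+R)^{-2}=O(N^{-2})$. The Efron–Stein inequality gives $E\zeta^2=O(N^{-1})$.

**The first term in (S4).** Take any sequence $t\in[-L,L]$, and divide the numerator and denominator of (S3) by $N=\sigma^{-p}$. We have $R_1/(NF_0)\to1$ in probability. Continuity of translation in $L^1$, together with $\int\psi=0$, gives
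$$
\rho(Z_1)-f_0(X_1)\to0,\qquad \dot\rho(Z_1)-b(X_1)\to0
$$
in probability.

The proof of Lemma S1(a) applies to $U_1$ along (1), since $|U_1|/N\to1$ and $\varphi_t/\varphi\to1$ uniformly. It gives the limits of the two sums restricted to a bounded window $W$. Outside $W$, the other units contribute at most $C\int_{W^c}\varphi$ in expectation. The unit's own record falls outside $W$ with probability bounded by the same quantity.

Letting $W$ increase, we find that $\eta_1$ converges in distribution to $s$ in (2), under $q\,dP_x\,dx$. Boundedness gives $E\eta_1^2\to\|s\|^2$. Consequently,
$$
\limsup_N\sup_{|t|\le L}I_N(t)\le\|s\|^2 .
$$

**The risk bound.** Choose a direction with $\Delta=\int mb\ne0$ and $\Delta^2/\|s\|^2>V$. The superpopulation mean is $\theta_t=\theta_0+n^{-1/2}t\Delta$. Let $\tilde t$ be $n^{1/2}(\hat\mu-\theta_0)/\Delta$, clipped to $[-L,L]$. With $M=4L^2\Delta^2$,
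$$
\Delta^2(\tilde t-t)^2\le\min\{n(\hat\mu-\theta_t)^2,M\}.
$$
The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk of $\tilde t$ below by the reciprocal of the average Fisher information plus the prior information. The squared-cosine prior on $[-L,L]$ has information below $10/L^2$. The limiting risk is therefore at least
$$
\frac{\Delta^2}{\|s\|^2+10/L^2},
$$
which exceeds $V$ for large $L$.

Finally, $nE_t(\mu-\theta_t)^2=O(n/N)$ uniformly in $t$. The truncated loss is Lipschitz, so $\mu$ may replace $\theta_t$. ∎

### S1.4 Proof for Theorem 3

For $\nu=0,1$, let $\mathcal T_\nu$ be the linear space of the functions $s$ in (2). Since $E_xS_\psi=0$, we have $\langle m,s\rangle=\int mb$. Thus $V_\nu$ is the squared distance from $m$ to $\mathcal T_\nu^\perp$. It suffices to prove that $1$ and the listed variables span a dense subspace of $\mathcal T_\nu^\perp$.

**Poisson integrals.** Let $I_r(y)$ be the multiple integral of a kernel $y\in L^2(\mathbb R^{pr})$ with respect to the compensated process. We use the following facts under $P_x$ (Last and Penrose, 2018, Chs. 12 and 18). Kernels are understood to be symmetrized.

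- Integrals of different orders are orthogonal, and $E_xI_r(y)^2=r!f_1(x)^r\|y\|_2^2$.
- Adding a point $u$ increases $I_r(y)$ by $rI_{r-1}\{y(u,\cdot)\}$.
- For $\psi\in L^1\cap L^2$, $I_1(\psi)=S_\psi-f_1(x)\int\psi$.
- For disjoint supports, $I_r(\chi_1\otimes\cdots\otimes\chi_r)=\prod_lI_1(\chi_l)$.
- A polynomial in counts of bounded sets is a finite sum of such integrals and a constant.

By the first two facts, (S1) and the boundedness of $\varphi$, a kernel that also depends on $x$ satisfies
$$
\|I_r(y)\|^2\le C_r\int\|y(x,\cdot)\|_2^2\,dx. \tag{S5}
$$

**The orthogonal complements.** For $v\in\mathcal H$, let $\bar v(x)=E_xv$. Let $I_1\{\kappa_v(x,\cdot)\}$ be the projection of $v(x,\cdot)$ on the first-order integrals in $L^2(P_x)$. Define
$$
\gamma_v(u)=\int f_1(x)\kappa_v(x,u)\,dx .
$$
Since $q$ is bounded away from zero, Bessel's inequality gives
$$
\|\bar v\|_2+\|\gamma_v\|_2\le C\|v\|. \tag{S6}
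$$
Moreover,
$$
\langle v,b/q\rangle=\int\bar vb,\qquad\langle v,S_\psi/q\rangle=\int\gamma_v\psi .
$$
It follows that $v\in\mathcal T_0^\perp$ exactly when $\bar v$ is constant.

Suppose that $\varphi>0$ almost everywhere. We may then take $\psi$ to be the difference of the uniform densities on any two bounded sets of positive measure on which $\varphi$ is bounded below. Orthogonality to every $S_\psi/q$ forces $\gamma_v$ to be constant. It is then zero, because $\gamma_v\in L^2(\mathbb R^p)$. Hence
$$
\mathcal T_1^\perp=\{v:\bar v\text{ is constant and }\gamma_v=0\}. \tag{S7}
$$
The limits of Types I and II belong to this space. Those of Type III belong to $\mathcal T_0^\perp$.

**Density.** Polynomials in $x$ and finitely many dyadic cube counts are dense in $\mathcal H$. Indeed, these variables generate the whole $\sigma$-field, and each finite collection has a finite exponential moment.

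By (S5) and (S6), the operator
$$
Qv=v-\bar v-I_1(\gamma_v)\Big/\int f_1
$$
is bounded on $\mathcal H$. It changes an element of $\mathcal T_1^\perp$ only by a constant. Such an element is therefore, up to a constant, a limit of functions $Qv$ with $v$ polynomial. Each of these has the form
$$
\sum_{r=1}^{r_0}I_r(y_r),\qquad\text{with }\int f_1(x)y_1(x,\cdot)\,dx=0 .
$$
By (S5), it remains to approximate each kernel in $L^2$.

The functions $a(x)1_{E_1}(u_1)\cdots1_{E_r}(u_r)$, with $a$ a monomial and the $E_l$ pairwise disjoint dyadic cubes, span a dense subspace of $L^2([0,1]^p\times\mathbb R^{pr})$. Replace each $1_{E_l}$ by
$$
1_{E_l}-\frac{|E_l|}{|E_l'|}1_{E_l'},
$$
where $E_l'$ is a large dyadic cube disjoint from all the others. The replacement is a multiple of a contrast. Its squared $L^2$ error is $|E_l|^2/|E_l'|$, which is arbitrarily small. For $r\ge2$, this gives an approximation by Type II variables.

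For $r=1$, apply the bounded map $y\mapsto y-\int f_1y\,dx/\int f_1$ to the approximation. This map fixes $y_1$ and sends $a\chi$ to $(a-\bar a)\chi$, giving Type I variables. This proves density for Model 1.

For Model 0, use $Qv=v-\bar v$ and omit the last centering. Types I and III together span all the limits $aS_\chi$, so the same argument applies. The claim for $h=1$ follows from Theorem 4(ii), whose proof does not use it.

**Local alternatives.** Along (1), $f_1$ is fixed, $f_{0,t}\to f_0$ uniformly, and $\varphi_t/\varphi\to1$ uniformly. In Models 0 and 1, Assumptions 1–2 hold with uniform constants. The proofs in §§S1.1–S1.2 therefore give the same limits.

In Model 2, we use only $h=1$, so only Lemma S2 is needed. That lemma requires a bounded density for $Z$, a bounded $E\|\varepsilon\|$, and conditionally independent, centered $\xi_j$. All three conditions continue to hold.

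The normal limit along every bounded sequence $t$ shows that the limiting risk in Theorem 2 is at most $V(h)$, for every direction and all $L,M$. This proves sharpness. ∎

### S1.5 Proof for Theorem 4

For (i), note that $\|b/q\|^2=\int b^2/f_*$. Since $\int b=0$, the Cauchy–Schwarz inequality gives $V_0\le\min_c\int(m-c)^2f_*$. Equality holds for $b=(m-c)f_*$ at the minimizing $c$. Formula (3) follows from $q^{-1}=\int_0^\infty e^{-yq}dy$ and the Laplace functional of the Poisson process.

For (ii), $f_*>f_0$ because $S_\varphi>0$ with positive probability. Thus $V_0>V_{\rm link}$. Also $V_0\le V_1$, because $\mathcal T_0\subset\mathcal T_1$.

Put $m_0=m-Em(X)$. Every $s$ in (2) satisfies $\langle m_0,s\rangle=\int mb$, so $V_2\le\|m_0\|^2=\operatorname{var}\{m(X)\}$.

For the reverse inequality, let $\varphi_R$ be the uniform density on a set of volume $R$ on which $\varphi$ is bounded below. Take $w=m_0$, $b=m_0f$ and $\psi=\varphi-\varphi_R$. Then
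$$
s=m_0+m_0(f_1-S_{\varphi_R})/q .
$$
The last term has squared norm $O(R^{-1})$. Letting $R\to\infty$ gives $V_2=\|m_0\|^2$.

To bound $V_1$, put $m_1=m-\int mf_1/\int f_1$ and $v=m_1(S_\varphi-f_1)$. By (S7), $v\in\mathcal T_1^\perp$. Under $P_x$, the variable $S_\varphi$ has mean $f_1$, variance $f_1\|\varphi\|_2^2$ and third central moment $f_1\|\varphi\|_3^3$. Therefore
$$
\langle m_0,v\rangle=\|\varphi\|_2^2\int m_1^2f_1,
$$
$$
\|v\|^2=\int m_1^2f_1\big(f\|\varphi\|_2^2+\|\varphi\|_3^3\big)
\le(\|f\|_\infty+\|\varphi\|_\infty)\|\varphi\|_2^2\int m_1^2f_1 .
$$
The stated inequality follows from $V_1\le\|m_0\|^2-\langle m_0,v\rangle^2/\|v\|^2$. The gap is positive because $m$ is not constant.

For (iii), the projection of $m$ on $\mathcal T_0$ is $v_0=m_0f_*/q$. Both $f_*$ and $E_x(S_\psi/q)$ are now constant in $x$, and $\int m_0=0$. Hence
$$
\langle m-v_0,S_\psi/q\rangle=-\int m_0f_*E_x(S_\psi/q)\,dx=0 .
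$$
Thus $v_0$ is also the projection on $\mathcal T_1$, and $V_1=V_0$. ∎

### S1.6 Proof for Corollary 1

By Theorem 4, $V_1/V_2=f_*$, and
$$
f_*^{-1}=\int_0^\infty e^{-\eta y-(1-\eta)\Psi(y)}dy,\qquad\Psi(y)=\int(1-e^{-y\varphi}).
$$
Let $\xi$ be standard exponential, and let $\Omega_p$ be the volume of the unit ball. As $y\to\infty$,
$$
\Psi(y)=E\big|\{\varphi>\xi/y\}\big|
=\Omega_pE\big[2\tau^2\log\{y\varphi(0)/\xi\}\big]_+^{p/2}
\sim\Omega_p(2\tau^2\log y)^{p/2}.
$$

For $p\le2$, this gives $e^{-\Psi(y)}=y^{-\gamma+o(1)}$, where $\gamma=0$ for $p=1$ and $\gamma=1/\varphi(0)$ for $p=2$. Bounding the integrand above and below by powers of $y$ times $e^{-\eta y}$ yields
$$
f_*^{-1}=\eta^{-\max(0,1-\gamma)+o(1)} .
$$

For $p\ge3$, the function $e^{-\Psi/2}$ is integrable. Dominated convergence then gives $f_*^{-1}\to\int_0^\infty e^{-\Psi(y)}dy<\infty$. ∎
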